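\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\hg}{\hat g}
\newcommand{\hR}{\widehat R}

\begin{document}

\title{The Exact Processor Exponent of Signature Search under a Deadline in Supercritical Tree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical signature search, a file without a signature rules out its whole subtree, so a scheduler must choose between waiting and speculating. Li and Robertazzi analyzed five strategies for this problem, and the only one with bounded latency launches the entire tree. We determine how far these strategies can be improved. We fix the fan-out $n$ and the inheritance probability $p\in(1/n,1)$, let the height $H$ grow, and condition on some leaf holding a signature. Dispatch is free, and a file is read by one processor at a time. The necessary work is then of order $V=(np)^H$. For every fixed deadline of $1+t$ file scans, $t>0$, we prove that the least sufficient number of processors is $V^{1/(1-R(t))+o(1)}$, where $R$ is given by an explicit finite recursion. The lower bound covers all adaptive, randomized and preemptive schedules, even when they are told the signature count of each layer and may cancel work. A non-preemptive schedule matches it, and also attains the optimal exponent for the number of signatures missed when processors are too few. If $np^2\ge1$, the exponent has a closed form and there is a sharp threshold at two scans: every later deadline needs only $\Theta(V)$ processors, and every earlier one needs polynomially more. As $np$ decreases to $1$ at fixed $n$, the threshold grows logarithmically in $1/(np-1)$.
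\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{signature} is a pattern that must be located in a collection of files. In a hierarchical index the files form a tree, and a file can hold a signature only if its parent does. A scheduler that waits for each parent saves work. One that starts deep files early saves time.

Li and Robertazzi \cite{li2026} predict the completion times of five strategies, $S_1$--$S_5$, in this setting. Take fan-out $n$, height $H$ and inheritance probability $p\in(1/n,1)$. Measure time in full-file scans and write $V=(np)^H$. As $H$ grows, $S_1$ and $S_3$ take expected time $\Theta(V)$ on a constant number of processors, and $S_2$ and $S_4$ take time $\Theta(H)$ on $\Theta(V)$ processors. The speculative strategy $S_5$ takes one scan, on $\Theta(n^H)$ processors.

This paper asks the converse planning question: how many processors does a given deadline require, if \emph{any} schedule may be used? We answer it at the level of the exponent, for fixed $n$ and $p$ as $H\to\infty$, on trees in which some leaf holds a signature. There are three contributions.

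First, we prove a lower bound for all schedules (Theorem~\ref{th:lower}). With $V^{\beta}$ processors, $\beta\ge1$, polynomially many signatures remain unfound at any fixed time between $1$ and an explicit value $1+\tau(\beta)$. The obstruction is a nested sequence of rare subtrees in which every signature lies late in its file. Knowing the counts and cancelling work do not remove it.

Second, we construct a schedule that meets every deadline beyond $1+\tau(\beta)$ (Theorem~\ref{th:upper}). At $\beta=1$ it is enough that the number of processors exceed $V$ by a factor tending to infinity. The schedule uses inheritance upward, since a signature found deep in the tree certifies all its ancestors. It also speculates further along paths that have been slow, which is affordable because such paths are rare.

Third, we combine the two bounds into the exact processor exponent of every fixed deadline. If $np^2\ge1$, which covers the design example and the prototype parameters of \cite{li2026}, the deadline $1+t$ requires
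\[
\begin{cases}
\Theta(n^H) & \text{processors if } t=0,\\[2pt]
V^{\,1+\ln(1/p)/\ln(np/\mu(t))+o(1)} & \text{processors if } 0<t<1,\\[2pt]
\Theta(V) & \text{processors if } t>1,
\end{cases}
\]
where $\mu(t)\in(0,1)$ is defined in \eqref{eq:mu}. Thus $S_5$ is optimal up to constants at its own deadline, but any fixed slack lowers the exponent by a jump. Beyond two scans, the reservation cost (processors multiplied by time) is within a constant factor of the cost of sequential search.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:lower} and \ref{sec:upper} prove the two bounds, and Section~\ref{sec:apply} derives the processor requirements. Sections~\ref{sec:discussion} and \ref{sec:conclusion} give limitations and conclusions.

\section{Related Work}\label{sec:related}

\emph{Signature searching.} The model originates with Ying and Robertazzi \cite{ying2014}. The closest work is \cite{li2026}, from which we take the mixture of early and full scans, speculative execution and the reservation cost. It observes that $S_5$ minimizes latency and that $S_1$ minimizes reservation cost. We know of no earlier lower bound between these endpoints beyond the total work. Table~\ref{tab:scope} compares the two papers.

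\begin{table}[!ht]
\caption{Questions treated in \cite{li2026} and here}
\label{tab:scope}
\centering
\begin{tabular}{lll}
\toprule
Dimension & Li and Robertazzi & This work\\
\midrule
Schedules & five fixed strategies & all adaptive schedules\\
Processors & unbounded, peak reported & a constraint\\
Bounded latency & $\Theta(n^H)$ processors & optimal exponent for each deadline\\
Regime & finite trees & $1/n<p<1$, $H\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Parallel tree traversal.} Karp and Zhang \cite{karp1993} give randomized parallel backtrack search that is optimal up to constants. Avis and Devroye \cite{avis2017} analyze budgeted search of conditioned Galton--Watson trees. In both, a node is reached through its parent, so the height is a lower bound on the time. Here every file can be addressed from the start.

\emph{Speculation.} Giving spare processors to the work most likely to be needed is the principle of disjoint eager execution \cite{uht1995}. Gerbner and Keszegh \cite{gerbner2011} determine the number of rounds of parallel queries needed to find a hidden path in a complete tree. Pankratov and Alistarh \cite{pankratov2025} use branching random walks to show that the speedup of deterministic speculative decoding is logarithmic in the parallel capacity, under an i.i.d.\ model. These works follow a single path. We must find a whole branching cluster, and a scan gives information before it ends. Giving more processors to each candidate as the candidates thin out also appears in Valiant's algorithm for the maximum \cite{valiant1975}.

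\emph{Branching processes.} Lemma~\ref{lem:silent}(b) is a marked version of the classical duality between supercritical and subcritical processes \cite{athreya1972}. Early signatures play the role of the ghost field of percolation theory \cite{aizenman1987}. We also use the lower-tail inequality of Maurer \cite{maurer2003}. We include the short proofs of both tools.

\section{System Model and Assumptions}\label{sec:model}

\subsection{Trees and Files}

The network is the complete $n$-ary tree of height $H$. Every node except the root holds a file of length $1$. A node is \emph{positive} if its file holds a signature and \emph{negative} otherwise. The root counts as positive. The nodes \emph{below} $v$ are its strict descendants.

\begin{assumption}[Inheritance]\label{as:inherit}
The children of a positive node are positive independently with probability $p$. The children of a negative node are negative. The parameters $n\ge2$ and $p\in(1/n,1)$ are fixed.
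\end{assumption}

\begin{assumption}[Positions]\label{as:pos}
Each positive file holds one signature. The positions are independent with a fixed distribution function $F$. This function is continuous and strictly increasing on $[0,1]$, with $F(0)=0$, $F(1)=1$ and $F(x)\ge f_0x$ for some $f_0>0$.
\end{assumption}

Uniform positions are the main example. Remark~\ref{rem:K} treats files with several signatures. Put
\[
\lambda=np,\qquad \alpha=\log_n\lambda\in(0,1),\qquad V=\lambda^H=n^{\alpha H}.
\]
Let $M_i$ be the number of positive nodes at depth $i$. For the analysis we continue the tree to infinite depth, with virtual files that no schedule can read. Since the offspring law is bounded, $M_i/\lambda^i$ converges almost surely to a limit that is positive on the event of non-extinction, and this event has positive probability \cite[Ch.~I]{athreya1972}.

We say that an event holds \emph{with high probability} (w.h.p.) if its probability given $M_H>0$ tends to $1$ as $H\to\infty$. Any event of unconditional probability $1-o(1)$ qualifies.

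\subsection{Schedules}

\begin{definition}[Schedule]\label{def:schedule}
A schedule on $W$ processors reads each file from its beginning at a time-varying rate in $[0,1]$. The rates sum to at most $W$. The schedule may use a random seed independent of the instance. It is non-anticipating: for a fixed seed, if two instances agree on all prefixes that the run on the first has read by time $t$, then the two runs coincide up to time $t$.

A schedule with $b$ bits of \emph{advice} is a family of at most $2^b$ schedules, one of which is selected by an oracle that sees the instance.
\end{definition}

As in \cite{li2026}, dispatch and communication are free. The completion time $T$ is the first time at which every child of a positive node has been read up to its signature or to its end. We write $\Lambda(t)$ for the number of signatures not found by time $t$. If $\Lambda(t)>0$, the search is unfinished at time $t$ whether or not cancellation is allowed.

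\subsection{Silent Subtrees}

A positive node is \emph{$d$-silent} if every signature below it, in the infinite tree, has position greater than $d$. Reading the files below such a node up to position $d$ finds nothing. For $d\in[0,1]$ let
\[
\phi_d(z)=\bigl(1-p+p(1-F(d))z\bigr)^n,
\]
and let $\pi(d)$ be the smallest fixed point of $\phi_d$ in $[0,1]$. Define
\begin{equation}\label{eq:mu}
\mu(d)=\phi_d'(\pi(d))=\lambda\,(1-F(d))\,\pi(d)^{1-1/n},
\qquad g(d)=\log_n\frac{n}{\mu(d)},
\end{equation}
with $g(1)=\infty$. For a given positive node, let $Z_r$ be the number of positive nodes $r$ levels below it. Let $D_r$ be the smallest signature position in the $r$ levels below it, with $D_r=\infty$ if there is none.

\begin{lemma}\label{lem:silent}
(a) The function $\mu$ is continuous and strictly decreasing, with $\mu(0)<1$ and $\mu(1)=0$. In particular $g>1$.

(b) For $0<d<1$, a positive node is $d$-silent with probability $\pi(d)$. The conditional law $\prob_d$ of the subtree below it is that of the original model with $p$ replaced by $\mu(d)/n$ and with positions conditioned to exceed $d$. Under $\prob_d$, the second moment of $Z_r$ is at most $\mu(d)^r/(1-\mu(d))$.

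(c) Put $\kappa=\lambda/(1-p)$. For $0<d<1$ and $r\ge1$,
\[
\E\bigl[Z_r\one\{D_r>d\}\bigr]\le e^{\kappa/F(d)}\mu(d)^r .
\]
\end{lemma}

\begin{proof}
(a) The convex function $\phi_d$ is positive at $0$. It lies strictly below the diagonal somewhere in $[0,1]$: at $1$ if $d>0$, and just left of $1$ if $d=0$, since $\lambda>1$. Its slope at the first crossing is therefore less than $1$. By the implicit function theorem, $\pi(d)$ is continuous in $F(d)$. It is also positive and nonincreasing, so the claims follow from \eqref{eq:mu}.

(b) Conditioning on the children gives $\E[z^{Z_r}\one\{D_r>d\}]=\phi_d^{\circ r}(z)$. Hence $z_r:=\prob(D_r>d)=\phi_d^{\circ r}(1)$ decreases to $\pi(d)$, the only fixed point in $[0,1]$.

A node is silent exactly when each child is either negative, or positive with position above $d$ and itself silent. These $n$ events are independent. Given silence, the children thus remain independent, and each is positive with probability $p(1-F(d))\pi(d)/\pi(d)^{1/n}=\mu(d)/n$. The subtree below a positive child again has law $\prob_d$. Grouping ordered pairs of nodes by their last common ancestor bounds the second moment by $\sum_{i=0}^r\mu(d)^{r-i}\mu(d)^{2i}$.

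(c) If $D_i>d$ and the node is not silent, then $Z_i>0$. In that case the $i$ levels hold at least $i$ signatures, all at positions above $d$. Hence $0\le z_i-\pi(d)\le(1-F(d))^i$. Also $(\ln\phi_d')'\le\kappa$ on $[0,1]$. By the chain rule,
\[
\E\bigl[Z_r\one\{D_r>d\}\bigr]=\prod_{i=0}^{r-1}\phi_d'(z_i)
\le\mu(d)^r\exp\Bigl(\kappa\sum_{i\ge0}(1-F(d))^i\Bigr).\qedhere
\]
\end{proof}

\subsection{The Frontier Function}

For a sequence of delays $\dd=(d_1,\dots,d_k)\in[0,1]^k$, $k\ge0$, define $R[\dd]=R_k$ by
\begin{equation}\label{eq:rec}
R_0=1,\qquad R_j=\frac{(R_{j-1}-\alpha)_+}{g(d_j)} .
\end{equation}
When every $d_j<1$, induction gives
\begin{equation}\label{eq:closed}
R[\dd]=\frac{(1-\alpha A)_+}{G_k},\qquad
G_j=\prod_{i=1}^{j}g(d_i),\qquad A=\sum_{j=0}^{k-1}G_j .
\end{equation}
For real $t$ and $\beta\ge1$ put
\begin{equation}\label{eq:R}
R(t)=\max\Bigl\{R[\dd]:\sum_jd_j\ge t\Bigr\},\qquad
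\tau(\beta)=\sup\bigl\{t:R(t)>1-1/\beta\bigr\}.
\end{equation}
The maximum ranges over all lengths $k$. The empty sequence gives $R(t)=1$ for $t\le0$, so $\tau(\beta)\ge0$. For $0<t<\tau(\beta)$ we also put
\begin{equation}\label{eq:theta}
\theta(\beta,t)=\beta-\frac{\beta-1}{R(t)}>0 .
\end{equation}

\begin{lemma}\label{lem:R}
(a) The maximum in \eqref{eq:R} is attained. The function $R$ is nonincreasing, and on $(0,\infty)$ it is continuous and less than $1$. Moreover $1\le\tau(1)\le1/\alpha$.

(b) If $\beta>1$ and $t>\tau(\beta)$, then $R(t)<1-1/\beta$.

(c) If $t>\tau(1)$, then $R(t-1)<\alpha$.
\end{lemma}

\begin{proof}
Since $R[\dd]\le(1-k\alpha)_+$, only lengths $k<1/\alpha$ give positive values. Every single delay $d<1$ gives a positive value. This proves the bounds in (a). As $R[\dd]$ is continuous in $\dd$, compactness gives attainment and left continuity.

Suppose $t>0$ and $R(t)>0$. All entries of a maximizer are then less than $1$, and raising them slightly proves right continuity at $t$. Where $R(t)=0$, right continuity follows from monotonicity. Multiplying the entries of the maximizer by $t'/t$ shows, by \eqref{eq:closed}, that
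\begin{equation}\label{eq:strict}
R(t')>R(t)\quad\text{whenever } 0<t'<t \text{ and } R(t)>0 .
\end{equation}
Part (b) follows by taking $t'\in(\tau(\beta),t)$.

For (c), suppose $R(t-1)\ge\alpha$ and take $t'\in(\tau(1),t)$. Then $R(t'-1)>\alpha$ by \eqref{eq:strict}. Appending any $d<1$ to a maximizer gives $R(t'-1+d)>0$. For $d$ near $1$ this contradicts $t'>\tau(1)$.
\end{proof}

\section{A Lower Bound for All Schedules}\label{sec:lower}

Below a silent node, a schedule cannot tell which descendants are positive. Sufficiently far down, it cannot afford to start all of them. Some positive subtrees are therefore started late, and the argument can be repeated inside those subtrees. Each repetition adds a delay and reduces the number of subtrees affected. The recursion \eqref{eq:rec} records when none are left.

\begin{lemma}[cf.\ \cite{maurer2003}]\label{lem:tail}
Let $S=\sum_iX_i$ be a finite sum of independent nonnegative variables with $\sum_i\E X_i^2\le C\,\E S$. Then $\prob(S\le\E S/2)\le e^{-\E S/(8C)}$.
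\end{lemma}

\begin{proof}
For $u\ge0$ we have $e^{-u}\le1-u+u^2/2$. Hence $\E e^{-sS}\le\exp(-s\E S+s^2C\,\E S/2)$ for $s\ge0$. Apply Markov's inequality with $s=1/(2C)$.
\end{proof}

\begin{theorem}\label{th:lower}
Under Assumptions~\ref{as:inherit} and \ref{as:pos}, fix $\beta\ge1$, $0<t<\tau(\beta)$ and $0<\xi<\theta=\theta(\beta,t)$. Every schedule with $W\le V^{\beta+o(1)}$ processors and at most $V^{\theta-\xi}$ bits of advice satisfies
\[
\Lambda(1+t)\ge V^{\theta-\xi}\qquad\text{w.h.p.}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the delays.} Take a maximizer for $R(t)$. Sorting it in increasing order preserves $G_k$ and does not increase $A$ in \eqref{eq:closed}, so it remains a maximizer. Raise all its entries slightly and choose $\beta'$ slightly larger than $\beta$. This gives $0<d_1\le\dots\le d_k<1$ with
\begin{equation}\label{eq:choice}
\sum_jd_j>t,\qquad \beta'-\frac{\beta'-1}{R[\dd]}>\theta-\xi .
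\end{equation}
Fix $0<\eta<\min(d_1,1/2)$ so small that the times $t_j=\sum_{i\le j}(d_i-\eta)$ satisfy $t_k\ge t+2\eta$. Put $t_0=0$.

\emph{Step 2: the depths.} With $G_j$ and $A$ as in \eqref{eq:closed}, put
\[
w=\alpha\beta',\qquad a=\frac{w-\alpha}{1-\alpha A}>0,\qquad
u_0=1-aA,\qquad u_j=u_{j-1}+aG_{j-1},\qquad c_j=w-aG_j .
\]
Substitution gives $u_k=1$, $c_0=\alpha u_0$ and, for $1\le j\le k$,
\begin{equation}\label{eq:cj}
c_{j-1}+(u_j-u_{j-1})=w,\qquad
c_j=c_{j-1}-(g(d_j)-1)(u_j-u_{j-1}).
\end{equation}
By \eqref{eq:choice},
\[
c_0>\dots>c_k=w-\frac{w-\alpha}{R[\dd]}>\alpha(\theta-\xi)>0,
\]
and in particular $u_0>0$. Put $Y_j=\lfloor u_j(H-1)\rfloor$ and $\ell_j=Y_j-Y_{j-1}$. Define
\[
b_0=\lambda^{Y_0}/H,\qquad b_j=\tfrac18\,\pi(d_j)\,\mu(d_j)^{\ell_j}\,b_{j-1}.
\]
By \eqref{eq:cj}, $b_j=n^{c_jH+o(H)}$ and $b_{j-1}n^{\ell_j}=n^{wH+o(H)}$. The event $\mathcal E=\{M_{Y_0}\ge b_0\}$ holds w.h.p.\ and does not depend on the schedule.

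\emph{Step 3: exposing the instance.} Fix a deterministic schedule without advice. We expose the instance in stages $j=0,\dots,k$. After stage $j$, the exposed information determines a set $\mathcal B_j$ of positive nodes at depth $Y_j$ with three properties.
\begin{itemize}
\item[(i)] Every file that is not below a node of $\mathcal B_j$ has been exposed.
\item[(ii)] Given the exposed information, the subtrees below the nodes of $\mathcal B_j$ are independent with law $\prob_{d_j}$. For $j=0$ they have the unconditioned law.
\item[(iii)] At time $t_j$, no file below $\mathcal B_j$ has been read beyond position $\eta$.
\end{itemize}
In stage $0$ we expose the tree down to depth $Y_0$ and let $\mathcal B_0$ be all positive nodes at that depth.

In stage $j\ge1$, first expose the set $\mathcal A_j$ of $d_j$-silent nodes of $\mathcal B_{j-1}$, together with everything below $\mathcal B_{j-1}\setminus\mathcal A_j$. Because the delays are nondecreasing, each node of $\mathcal B_{j-1}$ belongs to $\mathcal A_j$ independently with probability at least $\pi(d_j)$. The subtrees below $\mathcal A_j$ are then independent with law $\prob_{d_j}$.

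By (iii), every file below $\mathcal A_j$ has been read at most to position $\eta+t_j-t_{j-1}=d_j$ at time $t_j$. No signature has been found there. By Definition~\ref{def:schedule}, the run up to time $t_j$ coincides with the run on the instance in which all nodes below $\mathcal A_j$ are made negative. \emph{The run up to time $t_j$ is therefore determined by what has been exposed so far.}

Call the $|\mathcal A_j|n^{\ell_j}$ descendants of $\mathcal A_j$ at depth $Y_j$ \emph{candidates}. A candidate is \emph{touched} if some file below it has been read beyond $\eta$ at time $t_j$. The touched set is determined by the exposed information. It has at most $kW/\eta$ members, since the total amount read is at most $kW$.

Now expose the remaining files down to depth $Y_j$. Let $\mathcal B_j$ be the set of positive untouched candidates, and expose everything below the other candidates. Properties (i) and (iii) hold by construction. Property (ii) follows from the branching structure in Lemma~\ref{lem:silent}(b).

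\emph{Step 4: counting.} Call a probability \emph{negligible} if it is at most $\exp(-n^{c_kH-o(H)})$, uniformly over schedules. Suppose $|\mathcal B_{j-1}|\ge b_{j-1}$. Lemma~\ref{lem:tail} with $C=1$ gives $|\mathcal A_j|\ge\pi(d_j)b_{j-1}/2$ except with negligible probability. There are then at least $n^{wH-o(H)}=V^{\beta'-o(1)}$ candidates. For large $H$, at least half of them are untouched.

Condition on the information exposed when the touched set was determined. Each untouched candidate is positive with probability $(\mu(d_j)/n)^{\ell_j}$, so the conditional mean of $|\mathcal B_j|$ is at least $|\mathcal A_j|\mu(d_j)^{\ell_j}/2$. The nodes of $\mathcal A_j$ contribute independently. By Lemma~\ref{lem:silent}(b), Lemma~\ref{lem:tail} applies with $C=2/(1-\mu(d_j))$. Except with negligible probability,
\[
|\mathcal B_j|\ge\tfrac14|\mathcal A_j|\,\mu(d_j)^{\ell_j}\ge b_j .
\]

The nodes of $\mathcal B_k$ have depth $H-1$. By (ii), each of them has a child with a signature beyond position $1-\eta$, independently and with a fixed positive probability. By (iii), such a signature is unfound at time $t_k+1-2\eta\ge1+t$. One more application of Lemma~\ref{lem:tail}, together with $c_k>\alpha(\theta-\xi)$, gives for large $H$
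\begin{equation}\label{eq:fail}
\prob\bigl(\mathcal E\cap\{\Lambda(1+t)<V^{\theta-\xi}\}\bigr)\le\exp(-V^{\theta-\xi}).
\end{equation}

\emph{Step 5: advice and randomness.} For a fixed seed, sum \eqref{eq:fail} over the at most $2^{V^{\theta-\xi}}$ schedules of the family. The sum tends to $0$ uniformly in the seed. Averaging over the seed completes the proof.
\end{proof}

\begin{remark}[Known counts and cancellation]\label{rem:known}
The counts $M_1,\dots,M_H$ occupy $O(H^2)$ bits, so Theorem~\ref{th:lower} holds when they are announced in advance. Given the counts, the signatures of each layer occupy a uniform subset of the children of the preceding positive nodes. This is the capacity-one known-count model of \cite{li2026}, with counts generated by Assumption~\ref{as:inherit}. The theorem concerns unfound signatures, so it also holds with global cancellation.
\end{remark}

\section{A Matching Schedule}\label{sec:upper}

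Throughout this section, $W=V^{\beta+o(1)}$ for a fixed $\beta\ge1$, and $W/V\to\infty$.

\subsection{Parameters}

Put $\Delta=\log_\lambda W-H$ and $L=H+\lfloor\Delta-\sqrt\Delta\rfloor$. Then
\begin{equation}\label{eq:L}
L-H\to\infty,\qquad L/H\to\beta,\qquad \lambda^L=o(W).
\end{equation}
Thus $L$ is roughly the depth at which the positive nodes would fill all processors. We take $H$ large enough that $L>H$.

Fix $0<\eps<\min(\alpha/2,\,1-1/g(0))$ and define
\[
\ha=\alpha-\eps,\qquad \frac1{\hg(d)}=\frac1{g(d)}+\eps .
\]
Then $\hg$ is increasing, $1<\hg\le1/\eps$, and $g-\hg=\eps g\hg>\eps$. Define $\hR$ by \eqref{eq:rec} and \eqref{eq:R} with $\ha,\hg$ in place of $\alpha,g$. Each step of the recursion increases the difference between the two values by at most $2\eps$, and positive values have $k<1/\ha<2/\alpha$. Therefore
\begin{equation}\label{eq:pert}
\hR(s)\le R(s)+4\eps/\alpha .
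\end{equation}
Appending $d\in[0,1]$ to a maximizer gives, for every real $s$,
\begin{equation}\label{eq:bellman}
\hg(d)\,\hR(s+d)\ge\hR(s)-\ha .
\end{equation}

Starting from $y_0=0$, and for as long as $y_i<H$, put
\[
h_i=L-y_i,\qquad r_i=\lceil\sqrt{h_i}\,\rceil,\qquad \delta_i=h_i^{-1/4},\qquad y_{i+1}=y_i+r_i .
\]
The $r_i$ are nonincreasing and $y_{i+1}\le L$. A \emph{checkpoint} is a node whose depth is one of the $y_i<H$. Its \emph{block} consists of the files below it down to depth $\min(y_{i+1},H)$. The blocks partition the files. Finally, define the nondecreasing functions
\[
\gamma_i(d)=\begin{cases}1-\ha,&0\le d\le\delta_i,\\ \hg(d),&\delta_i<d\le1.\end{cases}
\]

\subsection{The Launch Rule}

To \emph{launch} a block is to give each of its files a processor for its whole scan. A block is launched at most once. Write $\sigma(v)$ for the launch time of the block of $v$.

\begin{definition}[Schedule $S_\eps$]\label{def:S}
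At time $0$ the root's block is launched and the root is confirmed. The root has \emph{lookahead} $x=\ha L$. Any other checkpoint $v$ is \emph{confirmed} at the first time, not earlier than $\sigma(v)$, at which a signature has been found at or below $v$. Write the confirmation time as $\sigma(v)+d(v)$.

When a checkpoint $v$ of depth $y_i$ is confirmed, it does two things.
\begin{enumerate}
\item It gives the checkpoints below it at depth $y_{i+1}$ the lookahead $x(v)+r_i\bigl(\gamma_i(d(v))-1\bigr)$.
\item It launches the blocks of all checkpoints below it whose depth is at most $y_i+x(v)+r_i\gamma_i(d(v))$.
\end{enumerate}
Simultaneous confirmations are processed from the root downward.
\end{definition}

Launch times are nondecreasing along each path. Hence the ancestors of $v$ are confirmed no later than $v$, and $x(v)$ is known when it is needed. Since $\gamma_i\ge1-\ha$, the lookahead at depth $y_i$ is at least $\ha h_i\ge0$. A confirmed checkpoint therefore launches at least the next level of checkpoints, and every positive checkpoint has its block launched eventually. The file of a positive checkpoint $v$ is started no later than $\sigma(v)$, so $d(v)\le1$. Negative checkpoints are never confirmed.

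We analyze this rule without a processor limit. If it ever calls for more than $W$ files in total, the actual schedule lets the running scans end and then finishes by any exhaustive method. By the next lemma, Markov's inequality and \eqref{eq:L}, this happens with probability $o(1)$.

\subsection{Large Lookaheads Are Rare}

\begin{lemma}\label{lem:budget}
There is a constant $C$, depending only on $n,p,F,\eps$, such that
\[
\E\sum_{v\ \mathrm{positive\ checkpoint}}n^{x(v)}\le C\lambda^L,
\]
and the expected number of files launched is at most $C\lambda^L$.
\end{lemma}

\begin{proof}
Let $v_i$ be a positive checkpoint of depth $y_i$ with checkpoint ancestors $v_0,\dots,v_{i-1}$. Then
\[
n^{x(v_i)}=n^{\ha h_i}\prod_{j<i}n^{r_j(\gamma_j(d(v_j))-1+\ha)} .
\]
The wait $d(v_j)$ is at most the smallest signature position in the block of $v_j$. Replacing the wait by this position gives an upper bound in which each factor depends on one block only. By the branching property,
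\begin{equation}\label{eq:product}
\E\sum_{v_i}n^{x(v_i)}\le n^{\ha h_i}\prod_{j<i}
\E\Bigl[Z_{r_j}\,n^{r_j(\gamma_j(D_{r_j})-1+\ha)}\Bigr],
\end{equation}
where the integrand is $0$ if $Z_{r_j}=0$.

Consider one factor and drop the index $j$. The event $D_r\le\delta$ contributes at most $\E Z_r=\lambda^r$. Divide the event $\delta<D_r\le1$ into at most $r/\eps$ classes, according to the integer $m$ with $m<r\hg(D_r)\le m+1$. In class $m$ we have $g(D_r)>m/r+\eps$. Hence $D_r>d_m$, where $d_m$ is the least $d\ge\delta$ with $g(d)\ge m/r+\eps$. By Lemma~\ref{lem:silent}(c) and the identity $\mu=n^{1-g}$, the class contributes at most
\[
n^{m+1-r+\ha r}\cdot e^{\kappa/F(\delta)}\,n^{r-m-\eps r}
\le\lambda^r\,n^{1-\eps r}e^{\kappa/F(\delta)} .
\]
The $j$th factor of \eqref{eq:product} is thus at most $\lambda^{r_j}(1+\zeta(h_j))$, where
\[
\zeta(h)=\frac{\lceil\sqrt h\,\rceil}{\eps}\;n^{1-\eps\sqrt h}\,\exp\bigl(\kappa h^{1/4}/f_0\bigr).
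\]
The $h_j$ are distinct positive integers and $\sum_{h\ge1}\zeta(h)<\infty$. For a constant $C'$ we obtain
\begin{equation}\label{eq:level}
\E\sum_{v_i}n^{x(v_i)}\le C'n^{\ha h_i}\lambda^{y_i}=C'\lambda^Ln^{-\eps h_i}.
\end{equation}
Summing over $i$ proves the first claim.

The files launched by $v_i$ lie at most $x(v_i)+(1+1/\eps)r_i$ levels below it. There are at most $2n^{x(v_i)+(1+1/\eps)r_i}$ such files, and for the root this count includes its own block. The second claim follows from \eqref{eq:level}, because $\sum_{h\ge1}n^{-\eps h+(1+1/\eps)\lceil\sqrt h\rceil}$ converges.
\end{proof}

\subsection{Late Checkpoints Have Large Lookaheads}

The next lemma is deterministic. It shows that the recursion \eqref{eq:rec}, which arose from a few long stages in the lower bound, controls every pattern of delays along a path.

\begin{lemma}\label{lem:potential}
There is a deterministic $\chi_*=o(1)$ such that, on every instance, every positive checkpoint $v$ satisfies
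\[
x(v)\,\hR\bigl(\sigma(v)-\chi_*\bigr)\ge\ha\,(L-H).
\]
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_m=v$ be the checkpoints on the path to $v$. Let $\Phi$ be the continuous function on $[0,y_m]$ with $\Phi(0)=\ha L$ and slope $\gamma_i(d(v_i))$ on $[y_i,y_{i+1}]$. Then
\begin{equation}\label{eq:Phi}
\Phi(y_i)=y_i+x(v_i),\qquad \Phi(y)\ge y+\ha(L-y).
\end{equation}
For real $u\ge0$, put $\sigma(u)=\sigma(v_i)$, where $i$ is the largest index in $\{0,\dots,m\}$ with $y_i\le u$. The launch rule gives $\sigma(u)=0$ for $u\le\ha L$. Once $v_i$ is confirmed, $i<m$, the blocks of all checkpoints on the path down to depth $\Phi(y_{i+1})$ have been launched. Hence
\begin{equation}\label{eq:launch}
\sigma(\Phi(y))\le\sigma(y)+d(v_i)\qquad\text{for } y_i\le y<y_{i+1},\ i<m .
\end{equation}

We absorb the short waits in a correction to the clock. Let
\[
\chi(u)=\frac{\max\{L-u,\ (1-\ha)(L-H)\}^{-1/4}}{(1-\ha)^{-1/4}-1},
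\qquad s(u)=\sigma(u)-\chi(u).
\]
The function $\chi$ is positive and nondecreasing. Its supremum $\chi_*$ is $O((L-H)^{-1/4})=o(1)$. For $y$ as in \eqref{eq:launch}, inequality \eqref{eq:Phi} gives $\chi(\Phi(y))-\chi(y)\ge(L-y)^{-1/4}\ge\delta_i$. Therefore
\begin{equation}\label{eq:clock}
s(\Phi(y))\le s(y)+d(v_i)-\delta_i .
\end{equation}

Now consider the potential
\[
\Psi(y)=\int_y^{\Phi(y)}\hR(s(u))\,du .
\]
It is Lipschitz. Since $s\le0$ on $[0,\ha L]$, we have $\Psi(0)=\ha L$. For almost every $y\in[y_i,y_{i+1})$,
\[
\Psi'(y)=\gamma_i(d(v_i))\,\hR\bigl(s(\Phi(y))\bigr)-\hR(s(y)).
\]
Recall that $\hR$ is nonincreasing with values in $[0,1]$. If $d(v_i)\le\delta_i$, then \eqref{eq:clock} gives
\[
\Psi'(y)\ge(1-\ha)\hR(s(y))-\hR(s(y))\ge-\ha .
\]
If $d(v_i)>\delta_i$, then \eqref{eq:clock} and \eqref{eq:bellman} give
\[
\Psi'(y)\ge\hg(d(v_i))\,\hR\bigl(s(y)+d(v_i)\bigr)-\hR(s(y))\ge-\ha .
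\]
Thus $\Psi(y_m)\ge\ha(L-y_m)\ge\ha(L-H)$. On the other hand, the interval $[y_m,\Phi(y_m)]$ has length $x(v)$, and $s\ge\sigma(v)-\chi_*$ on it. So $\Psi(y_m)\le x(v)\hR(\sigma(v)-\chi_*)$.
\end{proof}

\subsection{Completion Time}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:inherit} and \ref{as:pos}, fix $\beta\ge1$ and $t>0$. Let $W=V^{\beta+o(1)}$ with $W/V\to\infty$.

(a) If $t>\tau(\beta)$, then for sufficiently small $\eps$ the schedule $S_\eps$ has $T\le1+t$ w.h.p.

(b) If $t<\tau(\beta)$ and $\xi>0$, then for sufficiently small $\eps$ it has $\Lambda(1+t)\le V^{\theta(\beta,t)+\xi}$ w.h.p.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:budget} we may ignore the processor limit. Call a positive checkpoint \emph{late} if $\sigma(v)>t$. Every child of a positive node lies in the block of a positive checkpoint. Its scan ends by time $1+t$ unless that checkpoint is late. For fixed $t'\in(0,t)$ and large $H$, Lemma~\ref{lem:potential} shows that every late checkpoint satisfies
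\begin{equation}\label{eq:late}
x(v)\,\hR(t')\ge\ha(L-H)>0 .
\end{equation}
Put $\bar R=R(t')+4\eps/\alpha$. By \eqref{eq:pert}, \eqref{eq:late}, Lemma~\ref{lem:budget} and \eqref{eq:L}, the expected number of late checkpoints is at most
\begin{equation}\label{eq:count}
C\lambda^Ln^{-\ha(L-H)/\bar R}=V^{\,\beta-(\ha/\alpha)(\beta-1)/\bar R+o(1)} .
\end{equation}

(a) Take $t'\in(\tau(\beta),t)$. If $\beta>1$, then $R(t')<1-1/\beta$ by Lemma~\ref{lem:R}(b). The exponent in \eqref{eq:count} is negative for small $\eps$, so w.h.p.\ no checkpoint is late.

If $\beta=1$, then $R(t'-1)<\alpha$ by Lemma~\ref{lem:R}(c). For small $\eps$, \eqref{eq:pert} gives $\hR(t'-1)\le\ha$. Removing the last entry from a sequence with sum at least $t'$ leaves a sequence with sum at least $t'-1$. Hence $\hR(t')=0$, and \eqref{eq:late} rules out late checkpoints.

(b) By continuity of $R$, we may take $t'$ close to $t$ and then $\eps$ small so that \eqref{eq:count} is at most $V^{\theta(\beta,t)+\xi/2}$. Each block holds $n^{O(\sqrt L)}=V^{o(1)}$ files. Markov's inequality finishes the proof.
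\end{proof}

\begin{remark}[At most $K$ signatures per file]\label{rem:K}
In the unknown-count capacity-$K$ model of \cite{li2026}, each of $K$ slots is occupied independently with probability $p_0$, at a uniform position. Both proofs use only the first signature in each file, the independence of the files, and the fact that a scan ends within one time unit. For fixed $K$ they therefore apply with
\[
p=1-(1-p_0)^K,\qquad F(x)=\frac{1-(1-p_0x)^K}{p},
\]
provided $1/n<p<1$. This $F$ is concave, so $F(x)\ge x$ and Assumption~\ref{as:pos} holds for the first positions.
\end{remark}

\section{Applying the Bounds}\label{sec:apply}

\subsection{Processors Required by a Deadline}

Let $W^*(t)$ be the least $W$ for which some schedule without advice has $\prob(T\le1+t\mid M_H>0)\ge1/2$.

\begin{corollary}\label{cor:frontier}
Under Assumptions~\ref{as:inherit} and \ref{as:pos}, for every fixed $t>0$,
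\[
W^*(t)=V^{\,1/(1-R(t))+o(1)} .
\]
The exponent exceeds $1$ if $t<\tau(1)$, whereas $W^*(t)=\Theta(V)$ if $t>\tau(1)$. Moreover $W^*(0)=\Theta(n^H)$.
\end{corollary}

\begin{proof}
We use the limit of $M_i/\lambda^i$ and the law of large numbers. For small $c>0$ and large $H$, with conditional probability at least $3/4$, at least $cV$ negative leaves have a positive parent. Each must be read in full, so $W^*(t)\ge cV/(1+t)$.

Put $\beta^*=1/(1-R(t))$. If $1\le\beta<\beta^*$, continuity of $R$ gives $t<\tau(\beta)$, and Theorem~\ref{th:lower} shows that $V^\beta$ processors are too few. If $\beta>\beta^*$, then $t>\tau(\beta)$, and Theorem~\ref{th:upper} shows that they suffice. This proves the formula.

Let $t>\tau(1)$. If $W^*(t)/V\to\infty$ along a subsequence, apply Theorem~\ref{th:upper}(a) along it with $\beta=1$ and $W=\min(W^*(t)-1,\lfloor HV\rfloor)$. This contradicts the minimality of $W^*(t)$. Hence $W^*(t)=O(V)$.

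For $t=0$, the strategy $S_5$ gives the upper bound. To finish at time $1$, a schedule must read every negative child of a positive node at full rate from time $0$. Fix the seed. On some initial interval the run coincides with the run on the instance without signatures. That run reads a fixed set of at most $W$ files at full rate on an initial interval. The expected number of leaves in this set that have a positive parent is at most $Wp^{H-1}$. If $W\le c'n^H$ for small enough $c'$, Markov's inequality shows that there are fewer than $cV$ of them with conditional probability above $3/4$. The schedule then fails with conditional probability above $1/2$.
\end{proof}

\subsection{The Critical Deadline}

By Corollary~\ref{cor:frontier}, $1+\tau(1)$ is the critical deadline for a reservation cost of order $V$.

\begin{corollary}\label{cor:two}
(a) The critical deadline equals $2$ if and only if $\alpha(1+g(0))\ge1$. This holds whenever $np^2\ge1$. When it holds, for $0<t<1$,
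\begin{equation}\label{eq:explicit}
\lim_{H\to\infty}\frac{\ln W^*(t)}{\ln V}=1+\frac{\ln(1/p)}{\ln(np/\mu(t))}.
\end{equation}

(b) For fixed $n$ and $F$, the critical deadline is $\Theta\bigl(\ln\frac1{np-1}\bigr)$ as $p\downarrow1/n$.
\end{corollary}

\begin{proof}
(a) The condition says that $(1-\alpha)/g(0)\le\alpha$. Every sequence of two or more delays then has value $0$. Thus $\tau(1)=1$ and $R(t)=(1-\alpha)/g(t)$ for $0<t<1$, which gives \eqref{eq:explicit}. If the condition fails, some $d_1>0$ has $R_1>\alpha$, and appending $d_2$ close to $1$ gives $\tau(1)>1$. Finally, $np^2\ge1$ means $\alpha\ge1/2$, and $g(0)>1$.

(b) By \eqref{eq:mu}, $\mu(d)\le(1-F(d))\mu(0)\le e^{-f_0d}$. Hence $g(d)\ge1+f_0d/\ln n\ge e^{cd}$ on $[0,1]$, where $c=\ln(1+f_0/\ln n)$. A positive value in \eqref{eq:closed} requires $G_{k-1}<1/\alpha$. Therefore $\tau(1)\le1+c^{-1}\ln(1/\alpha)$.

Conversely, $\mu(1/2)\ge(1-F(1/2))(1-p)^{n-1}$, so $g(1/2)$ stays below a constant $G>1$ as $p\downarrow1/n$. The sequence of $k$ delays equal to $1/2$ has $A\le(2G)^k$. Its value is positive whenever $(2G)^k<1/\alpha$, so $\tau(1)=\Omega(\ln(1/\alpha))$. It remains to note that $\alpha\sim(np-1)/\ln n$.
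\end{proof}

\subsection{A Design Example}

Table~\ref{tab:design} evaluates the exponent for the fan-outs of the design example and the prototype in \cite{li2026}. At $n=10$, full-tree speculation reserves about $V^{1.431}$ processors. Any fixed slack in the deadline lowers the exponent to below $1.112$. The exponent then decreases slowly: a deadline of $1.99$ scans still requires about $V^{1.064}$ processors, while $2.01$ scans require $\Theta(V)$.

\begin{table}[!ht]
\caption{Limit of $\ln W^*/\ln V$ for $p=1/2$ and uniform positions, from Corollaries~\ref{cor:frontier} and \ref{cor:two}, rounded}
\label{tab:design}
\centering
\begin{tabular}{lcccccc}
\toprule
Deadline (scans) & $1$ & $1^+$ & $1.5$ & $1.9$ & $1.99$ & $\ge2$\\
\midrule
$n=10$ & 1.431 & 1.111 & 1.100 & 1.081 & 1.064 & 1\\
$n=6$ & 1.631 & 1.205 & 1.168 & 1.120 & 1.086 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

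\subsection{What Is Exact}

The exponents and the critical deadline are exact limits as $H\to\infty$. For $0<t\le\tau(1)$ we do not determine the factor $V^{o(1)}$. In particular, we do not decide whether $O(V)$ processors suffice at the critical deadline itself. The constant in Lemma~\ref{lem:budget} has not been optimized and is large for small $\eps$. Table~\ref{tab:design} therefore describes growth rates, and it should not be used to size a tree of three or four layers.

\subsection{Limitations and Extensions}

The schedule $S_\eps$ relies on free dispatch and on immediate reports from descendants to ancestors. Overheads leave the lower bound valid but may prevent it from being attained. Both bounds assume that a file cannot be divided among processors. For known counts, the lower bound concerns counts generated by the inheritance process. It does not cover arbitrary prescribed counts, or the Bose--Einstein and Maxwell--Boltzmann placements that \cite{li2026} uses for $K>1$. Trees with $np\le1$ or with varying fan-out are also outside our results.

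\section{Conclusion}\label{sec:conclusion}

We determined the processor exponent of every fixed deadline of at least one scan for signature search in deep supercritical trees. One recursion describes both the nested silent subtrees that delay every schedule and the guarantee of a schedule that speculates further on slow paths. When $np^2\ge1$, a reservation cost of the order of sequential search is attainable at every fixed deadline above two scans, and at no fixed deadline below two.

\end{document}
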